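# The Cost of Excluding Free Improvements in Convex Approximations of Pareto Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Sandwich algorithms present a decision maker with the non-dominated points of a convex inner approximation of a Pareto set. An accurate approximation guarantees that such a point cannot be improved much in all objectives at once. It may still be possible to improve one objective considerably without worsening any other. We ask how many optimizations are needed to exclude these free improvements.

We consider convex problems with a fixed number $m\ge2$ of objectives, scaled to the unit cube. Firstly, we show that $O(\varepsilon^{-m(m-1)/4}\sqrt{\ln(1/\varepsilon)})$ exactly solved weighted-sum problems suffice to construct a polyhedral $\varepsilon$-approximation whose non-dominated points admit no free improvement larger than $\varepsilon$. Secondly, we show that in the worst case every convex inner approximation with this property requires at least a constant times $\varepsilon^{-\kappa_m}$ computed points, where $\kappa_m=\max\{m-\frac32,\frac14(m-2)(m-3)\}$. The exponent is therefore $3/2$ for three objectives and $m^2/4+O(m)$ in general, whereas the usual guarantee has exponent $(m-1)/2$. Thirdly, our construction satisfies a stronger guarantee on constrained single-objective optima, and for that guarantee the number of optimizations is of optimal worst-case order for every $m$.

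**Keywords:** Convexity, $\varepsilon$-Pareto optimality, Inner and outer approximation, Lower bounds, Multi-objective optimization, Sandwich algorithms.

**JEL Classification:** C61.

## 1 Introduction

When each optimization is expensive, a decision maker usually explores a Pareto set through an approximation. In radiation therapy, for example, a number of treatment plans is computed in advance, and the planner then moves through their convex combinations. Sandwich algorithms, such as those of Solanki et al. (1993) and Craft et al. (2006), select the points to compute and bound the remaining error.

Rennen et al. (2011) require two things of such an approximation. It should represent every Pareto optimal point, and every point that it offers should be nearly Pareto optimal. They measure the first property by an error $\alpha$ based on $\varepsilon$-dominance. They use dummy points to extract the non-dominated part $IPS_{nId}$ of the inner approximation $IPS$. Their Proposition 3 then shows that the first property implies the second: if $\alpha\le\varepsilon$, no feasible point beats a point of $IPS_{nId}$ by more than $\varepsilon$ in all objectives simultaneously.

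A planner would also object to a plan in which the dose to a single organ can be lowered substantially while nothing else gets worse. We call this a *free improvement*, and we denote the largest free improvement of a point of $IPS_{nId}$ by $\beta$. The error $\alpha$ does not control $\beta$. We therefore ask whether $\alpha\le\varepsilon$ and $\beta\le\varepsilon$ can always be achieved together, and at what cost.

For $\alpha$ alone, the worst-case number of points has the classical order $\varepsilon^{-(m-1)/2}$ of polyhedral approximation (Dudley (1974), Bronshteyn and Ivanov (1975)). Kamenev (1992) and Lammel and Küfer (2023) analyze the convergence of adaptive algorithms, and Warnow (2026) compares dominance-based error measures in a common framework.

Closest to our question is the work of Bokrantz and Miettinen (2015). They remove the free improvement of one selected plan by an additional optimization after the selection. We want a guarantee beforehand, for all points that can be selected. Herzel et al. (2021) and Bazgan et al. (2023) study approximations that are exact in some objectives. Their approximations are finite sets, so interpolated points play no role. We know of no earlier bounds for the question above.

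We obtain three results, for convex problems in the unit cube and fixed $m\ge2$.

Firstly, both guarantees can always be achieved with $O(\varepsilon^{-m(m-1)/4}\sqrt{\ln(1/\varepsilon)})$ weighted-sum problems. The method refines the inner approximation and then discards a thin layer of it.

Secondly, an exponent that is quadratic in $m$ cannot be avoided. For every small $\varepsilon$, there is a problem for which every convex inner approximation with $\alpha,\beta\le\varepsilon$ needs $\Omega(\varepsilon^{-\kappa_m})$ computed points. This holds regardless of how the points are obtained. For $m\ge8$, it exceeds the $O(\varepsilon^{-(m-1)})$ points of a plain list of Pareto optimal points that has both guarantees.

Thirdly, our method bounds a stronger error measure $\gamma$. This is the largest error made when one objective is minimized over the approximation, subject to bounds on the others that the approximation can meet. For $\gamma$, we prove a lower bound that matches the upper bound, including the logarithmic factor. For $\alpha$ and $\beta$, our exponents match for $m=2,3$, but a gap remains for $m\ge4$.

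Section 2 fixes the notation and Section 3 introduces the error measures. The algorithm is given in Section 4 and the lower bounds in Section 5. Section 6 compares the exponents, and Section 7 concludes.

## 2 Problem definition and notation

Inequalities between vectors are componentwise. We write $e^i$ for the $i$th unit vector and $\mathbf 1$ for the all-ones vector. All $m\ge2$ objectives are minimized. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $m$, and $\Lambda=\ln(1/\varepsilon)$.

Let $Z\subseteq[0,1]^m$ be the set of feasible objective vectors. We assume that $Z$ is nonempty and compact and that
$$U=Z+\mathbb R^m_+$$
is convex, as is the case for convex objectives and constraints. For $w\ge0$ and a finite nonempty set $Y\subseteq Z$, let
$$s(w)=\min_{z\in Z}w^\top z,\qquad s_Y(w)=\min_{z\in Y}w^\top z .$$
Solving the weighted-sum problem for $w$ returns an exact minimizer, with ties broken arbitrarily. The smallest *positive* entry of $w\neq0$ is denoted by $\mu(w)$.

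**Definition 1.** A *convex inner approximation generated by $Y$* is a nonempty closed convex set $Q$ with
$$Q+\mathbb R^m_+=Q\subseteq \operatorname{conv}Y+\mathbb R^m_+ .$$

Sandwich algorithms take $IPS=\operatorname{conv}Y$, which corresponds to $Q=IPS+\mathbb R^m_+$. Definition 1 also allows part of this set to be discarded. In either case, every point of $Q$ can be matched or improved by a convex combination of the computed solutions.

As in Rennen et al. (2011), we measure effort by the number of optimizations over $Z$. Linear programs on the stored data are not counted. Each optimization supplies one point, so a lower bound on $|Y|$ applies to every scalarization.

**Definition 2.** A point $z\in Q$ is *minimal in coordinate $i$* if $z-te^i\notin Q$ for all $t>0$.

Because $Q+\mathbb R^m_+=Q$, a point is non-dominated in $Q$ if and only if it is minimal in every coordinate. For $Q=IPS+\mathbb R_+^m$, these points form $IPS_{nId}$.

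## 3 Error measures

### 3.1 Motivation and definition of $\beta$ and $\gamma$

**Definition 3.** The *free improvement* of $z\in U$ in objective $i$ is
$$\varphi_i(z)=\max\{t\ge0\mid z-te^i\in U\}.$$
For a convex inner approximation $Q$, we define
$$\begin{aligned}
\alpha(Q)&=\min\{t\ge0\mid U+t\mathbf 1\subseteq Q\},\\
\beta(Q)&=\sup\{\varphi_i(z)\mid 1\le i\le m,\ z \text{ is non-dominated in }Q\},\\
\gamma(Q)&=\sup\{\varphi_i(z)\mid 1\le i\le m,\ z\in Q\text{ is minimal in coordinate }i\}.
\end{aligned}$$

The first measure is $\alpha(PS,IPS)$ of Rennen et al. (2011) with tolerance vector $\mathbf 1$. If $\beta(Q)\le\varepsilon$, every feasible point that dominates a non-dominated point of $Q$ lies within $\varepsilon$ of it in each objective. If $\gamma(Q)\le\varepsilon$, the decision maker may impose any bounds on $m-1$ objectives that $Q$ can meet. The best value of the remaining objective in $Q$ is then within $\varepsilon$ of the true constrained optimum.

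To see that $\alpha$ does not control $\beta$, we adapt the cone commonly used to show that a Pareto set need not be closed (Arrow et al. (1953)). Let $Z$ be the convex hull of
$$\bar z=(0,1,0)\qquad\text{and}\qquad z(t)=(t,(1-t)^2,1),\quad 0\le t\le1.$$
For $n\ge2$ and $h=1/n$, take the Pareto optimal points $Y=\{\bar z,z(h),z(2h),\dots,z(1)\}$, and let $Q=\operatorname{conv}Y+\mathbb R^3_+$. Linear interpolation of the parabola gives $\alpha(Q)\le h^2/4$.

The positive weight vector $w=(2-3h,1,2h^2)$ satisfies $w^\top\bar z=1$ and $w^\top z(t)=1+(t-h)(t-2h)$. The midpoint of $z(h)$ and $z(2h)$ thus minimizes $w^\top z$ over $Q$ and is non-dominated. However,
$$\tfrac1{10}\bar z+\tfrac9{10}z(5h/3)=\tfrac12\big(z(h)+z(2h)\big)-\tfrac1{10}e^3 .$$
Hence $\beta(Q)\ge1/10$ for every $n$, although $\alpha(Q)$ tends to zero.

The measure $\gamma$ controls both other measures.

**Lemma 1.** *Every convex inner approximation satisfies $\max\{\alpha(Q),\beta(Q)\}\le\gamma(Q)$.*

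*Proof.* The inequality for $\beta$ is immediate. Let $p\in U$ and choose $z\in Q$ with $z\ge p$. For $i=1,\dots,m$ in turn, lower $z_i$ as far as possible subject to $z\in Q$ and $z_i\ge p_i$. After step $i$, either $z_i=p_i$ or $z$ is minimal in coordinate $i$. In the second case, replacing $z_i$ by $p_i$ gives a point of $U$, so $z_i-p_i\le\gamma(Q)$. The final point satisfies $z\le p+\gamma(Q)\mathbf 1$. ∎

### 3.2 Bounding $\gamma$ using facets

The next lemma uses the observation behind Proposition 2 of Rennen et al. (2011).

**Lemma 2.** *Let $Q=\{z\mid w^\top z\ge b_w \text{ for all } w\in\mathcal W\}$ be a convex inner approximation, where $\mathcal W\subset\mathbb R^m_+\setminus\{0\}$ is finite. Then*
$$\gamma(Q)\le\max_{w\in\mathcal W}\frac{b_w-s(w)}{\mu(w)} .$$

*Proof.* If $z$ is minimal in coordinate $i$, some constraint with $w_i>0$ is active at $z$. If $z-te^i\in U$ with $t\ge0$, then $b_w-tw_i\ge s(w)$. Hence $t\mu(w)\le tw_i\le b_w-s(w)$. ∎

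Replacing $s(w)$ by the minimum of $w^\top z$ over an outer approximation $OPS$ gives a computable bound. It uses the same linear programs as the calculation of $\alpha(OPS,IPS)$. Only the denominator changes, from $w^\top\mathbf 1$ to $\mu(w)$.

## 4 Excluding free improvements

### 4.1 General idea

In Lemma 2, zero entries of a normal are harmless, but small positive entries are not. We therefore cut away facets with very small entries, using constraints in which those entries are zero.

A cut with normal $(1,1,0)$ may have depth of order $\varepsilon$. It removes the normals $(1,1,t)$ with $t$ well below $\varepsilon$. A remaining facet with normal $(1,1,\varepsilon)$ must be accurate to order $\varepsilon^2$. With four objectives, the cut $(1,1,\varepsilon,0)$ can then only have depth of order $\varepsilon^2$, so the normal $(1,1,\varepsilon,\varepsilon^2)$ remains. Each further objective adds a factor $\varepsilon$ to the required accuracy. This is the source of the quadratic exponent.

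Throughout this section, $0<\varepsilon\le1/2$ and $\theta=\varepsilon/(2m)$.

**Definition 4.** A weight vector $w\ge0$ is *regular* if its largest entry is $1$ and, when its positive entries are sorted in decreasing order, each is at least $\theta$ times its predecessor.

Helfrich et al. (2022) use a similar restriction on weights for multiplicative approximation. They raise the small entries instead of deleting them.

### 4.2 Trimming the inner approximation

**Proposition 1.** *Suppose that a finite nonempty set $Y\subseteq Z$ satisfies*
$$s_Y(w)\le s(w)+\tfrac\varepsilon2\mu(w)\qquad\text{for all regular }w. \tag{1}$$
*Then*
$$Q=\{z\mid w^\top z\ge s_Y(w)+\tfrac\varepsilon2\mu(w)\text{ for all regular }w\} \tag{2}$$
*is a polyhedral convex inner approximation generated by $Y$, and $\gamma(Q)\le\varepsilon$.*

*Proof.* The set $Q$ is nonempty, closed and convex, and $Q+\mathbb R^m_+=Q$. The regular vectors form a finite union of polytopes, one for each ordered support, and $\mu$ is linear on each. Subdivide these into finitely many polytopes on which $s_Y$ is also linear. It suffices to impose (2) at their vertices. So $Q$ is described by finitely many of the constraints in (2).

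Let $z\in Q$. The unit vectors are regular, so $z\ge0$. Consider any $w\ge0$ with largest entry $1$. Go through its entries in decreasing order, and stop before the first one that is less than $\theta$ times its predecessor. This splits $w$ as $w'+w''$, where $w'$ is regular and every entry of $w''$ is less than $\theta\mu(w')$. Hence $\mathbf 1^\top w''\le\frac\varepsilon2\mu(w')$, and
$$w^\top z\ge w'^\top z\ge s_Y(w')+\mathbf 1^\top w''\ge s_Y(w).$$
The last inequality uses $Y\subseteq[0,1]^m$. By separation, $z\in\operatorname{conv}Y+\mathbb R^m_+$.

By (1), the right-hand side of each constraint in (2) exceeds $s(w)$ by at most $\varepsilon\mu(w)$. Lemma 2 gives $\gamma(Q)\le\varepsilon$. ∎

### 4.3 A sandwich algorithm for one cell of weights

It remains to achieve (1). The unit vectors are handled by computing the $m$ anchor points.

Consider a regular $w$ with $k\ge2$ positive entries. Relabel the objectives so that $1=w_1\ge\dots\ge w_k>0$. Let $W_j$ be the power of two with $W_j/2<w_j\le W_j$, and put $W_j=0$ for $j>k$. The ratios $\rho_j=W_{j-1}/W_j$, for $2\le j\le k$, are powers of two in $[1,4m/\varepsilon]$. The vector $w$ lies in the *cell*
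$$\mathcal C=\{w\mid w_1=1,\ W_j/2\le w_j\le W_j\text{ for }j\ge2\}.$$
A cell is determined by an ordered support and the ratios $\rho_j$, so there are $O(\Lambda^{m-1})$ cells. To obtain (1), it suffices to achieve on each cell
$$s_Y(w)-s(w)\le\delta:=\varepsilon W_k/4 . \tag{3}$$

We first locate the second coordinate of the optimal points. This step is only needed to obtain the exact power of $\Lambda$. For each ordered pair of objectives, here labelled 1 and 2, solve the weighted-sum problems for $e^1+We^2$, where $W$ runs over the powers of two in $[\theta/8,2]$. This takes $O(\Lambda)$ optimizations. Let $y(W)$ be the second coordinate of the solution.

If $z$ and $z'$ are optimal for $w$ and $w'$, then
$$(w-w')^\top(z-z')\le0. \tag{4}$$
Thus $y$ is non-increasing. The numbers $R(W)=y(W/4)-y(2W)$ are nonnegative and, by telescoping, sum to at most $3$ over the possible values of $W_2$.

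Let $z$ be optimal for some $w\in\mathcal C$. Apply (4) with $w'=e^1+\frac14W_2e^2$ and with $w'=e^1+2W_2e^2$. The coordinates $j\ge3$ contribute at most $mW_3$ in absolute value, so
$$y(2W_2)-4mW_3/W_2\le z_2\le y(W_2/4)+4mW_3/W_2 .$$
Let $B$ be the part of $[0,1]^m$ that satisfies these two inequalities. The side of $B$ in coordinate $j\ge2$ has length at most $r_j$, where
$$r_2=R(W_2)+8mW_3/W_2+\varepsilon,\qquad r_j=1\quad(j\ge3).$$

The algorithm for $\mathcal C$ starts with $O_1=B$ and with the set $Y_1$ of all points found so far. Iteration $n$ consists of three steps.

1. Let $o_n(w)=\min_{u\in O_n}w^\top u$. Choose $w^n\in\mathcal C$ that maximizes $s_{Y_n}(w)-o_n(w)$, and call the maximum $\Delta_n$.
2. If $\Delta_n\le\delta$, stop. Otherwise, solve the weighted-sum problem for $w^n$, with solution $z^n$.
3. Set $Y_{n+1}=Y_n\cup\{z^n\}$ and $O_{n+1}=\{u\in O_n\mid (w^n)^\top u\ge s(w^n)\}$.

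Each $O_n$ contains all points that are optimal for a weight in $\mathcal C$. Hence $o_n\le s$ on $\mathcal C$, and (3) holds when the algorithm stops. Step 1 requires finitely many linear programs, because the gap is convex on each polytope on which $s_{Y_n}$ is linear.

We bound the number of iterations by a packing argument in the tradition of Dudley (1974) and Kamenev (1992). It uses a rescaled form of the parametrization of Minty (1962).

**Lemma 3.** *The algorithm for $\mathcal C$ stops after $O\big(\Lambda+\prod_{j=2}^k\sqrt{W_jr_j/\delta}\big)$ optimizations.*

*Proof.* The sequence $\Delta_n$ is non-increasing and at most $m$. Let $u^n$ minimize $(w^n)^\top u$ over $O_n$. Call iteration $n$ *inner* if $s_{Y_n}(w^n)-s(w^n)\ge\Delta_n/2$, and put $y^n=z^n$ in that case. Otherwise, call it *outer* and put $y^n=u^n$. In both cases $y^n\in B$.

Fix $D\ge\delta$. Consider two iterations $l<n$ of the same type with $\Delta_l,\Delta_n\in(D,3D/2]$. We claim that
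$$(w^n-w^l)^\top(y^l-y^n)\ge D/4. \tag{5}$$
If both are inner, then $(w^n)^\top(z^l-z^n)\ge\Delta_n/2$ and $(w^l)^\top(z^n-z^l)\ge0$. Adding these proves (5).

If both are outer, then $u^n\in O_n$ gives
$$(w^l)^\top(u^n-u^l)\ge s(w^l)-o_l(w^l)\ge\Delta_l/2.$$
By the maximality of $\Delta_l$, we also have
$$(w^n)^\top u^l\ge o_l(w^n)\ge s_{Y_l}(w^n)-\Delta_l\ge s_{Y_n}(w^n)-\Delta_l=(w^n)^\top u^n+\Delta_n-\Delta_l .$$
The left-hand side of (5) is therefore at least $\Delta_n-\Delta_l/2\ge D/4$.

Define $\xi^n\in\mathbb R^{k-1}$ by
$$\xi^n_j=\sqrt{r_j/W_j}\;w^n_j-\sqrt{W_j/r_j}\;y^n_j,\qquad j=2,\dots,k .$$
These points lie in a box with sides $\frac32\sqrt{W_jr_j}$. The vector $w^n-w^l$ vanishes outside the coordinates $2,\dots,k$. So $(a+b)^2\ge4ab$ and (5) give $\|\xi^n-\xi^l\|_2^2\ge D$. The number of iterations with $\Delta_n\in(D,3D/2]$ is consequently
$$O\Big(\prod_{j=2}^k\big(1+\sqrt{W_jr_j/D}\big)\Big).$$

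Sum this over the $O(\Lambda)$ values $D=(3/2)^i\delta\le m$ with $i\ge0$, and expand the product. The constant terms contribute $O(\Lambda)$. Since $W_jr_j\ge\delta$ for all $j$, every other term is at most $(3/2)^{-i/2}\prod_{j=2}^k\sqrt{W_jr_j/\delta}$. These terms form geometric series, which proves the lemma. ∎

### 4.4 Total number of optimizations

**Proposition 2.** *Let $m\ge2$ and $0<\varepsilon\le1/2$. For every problem satisfying the assumptions of Section 2,*
$$O\big(\varepsilon^{-m(m-1)/4}\sqrt\Lambda\big)$$
*weighted-sum problems suffice to construct a polyhedral convex inner approximation $Q$ with $\alpha(Q),\beta(Q),\gamma(Q)\le\varepsilon$.*

*Proof.* Run the algorithm on all cells and define $Q$ by (2). The error bounds follow from Proposition 1 and Lemma 1.

The preliminary optimizations and the terms $\Lambda$ in Lemma 3 contribute $O(\Lambda^m)=O(\varepsilon^{-1/2})$. For the other terms, fix an ordered support of size $k$. Since $W_j/W_k=\rho_{j+1}\cdots\rho_k$,
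$$\prod_{j=2}^k\sqrt{W_jr_j/\delta}=(4/\varepsilon)^{(k-1)/2}\sqrt{r_2}\,\prod_{j=3}^k\rho_j^{(j-2)/2}. \tag{6}$$
Each $\rho_j$ takes $O(\Lambda)$ values, and $W_2=1/\rho_2$. The Cauchy–Schwarz inequality gives $\sum_{\rho_2}\sqrt{R(W_2)}=O(\sqrt\Lambda)$.

For $k=2$, we have $r_2=R(W_2)+\varepsilon$, so the sum of (6) is $O(\varepsilon^{-1/2}\sqrt\Lambda)$.

For $k\ge3$, we have $r_2\le R(W_2)+12m/\rho_3$, and thus
$$\sum_{\rho_2,\rho_3}\sqrt{r_2\rho_3}=O\big(\varepsilon^{-1/2}\sqrt\Lambda+\Lambda^2\big)=O\big(\varepsilon^{-1/2}\sqrt\Lambda\big).$$
For each $j\ge4$, the geometric sum of $\rho_j^{(j-2)/2}$ is $O(\varepsilon^{-(j-2)/2})$. The total exponent of $1/\varepsilon$ is
$$\frac{k-1}2+\sum_{j=3}^k\frac{j-2}2=\frac{k(k-1)}4 .$$
Summing over the ordered supports completes the proof. ∎

The set $Q$ is the convex hull of its vertices plus $\mathbb R^m_+$, and finding these vertices requires no further optimizations over $Z$. Proposition 2 makes no claim about their number.

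## 5 Lower bounds

### 5.1 Notation and auxiliary results

In this section, $\varepsilon$ is sufficiently small in terms of $m$, and $K=8m$. Our problems depend on $\varepsilon$, but lie in a cube whose size depends only on $m$. Translating and scaling them into $[0,1]^m$ changes all error measures by a constant factor.

We write objective vectors as $(z_0,p)$, where $p=x\in\mathbb R^d$ or $p=(v,x)\in\mathbb R^2\times\mathbb R^d$. Each problem has the form
$$Z=\{(G(p),p)\mid p\in X\},\qquad G(p)=-v_1-v_2+\sum_{j=1}^d\lambda_jg_j(x_j),$$
with the terms in $v$ omitted when $p=x$. Here $0<\lambda_j\le1$, and the $g_j$ are convex, differentiable and decreasing. The set $X$ is a polytope contained in a box, and is closed under increasing coordinates within that box. For $p$ in the box, we thus have
$$(z_0,p)\in U\iff p\in X\text{ and }z_0\ge G(p).$$
Unless stated otherwise, $x_j\in[0,4]$ and $g_j(t)=g(t):=(4-t)^2$. Note that $0\le g\le16$, $g'\ge-8$, $g(4)=0$, and $g\ge4$ on $[1,2]$.

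Let $Q$ be a convex inner approximation generated by $Y$, and define
$$F(p)=\min\{z_0\mid(z_0,p)\in Q\},$$
with value $\infty$ if there is no such $z_0$. The function $F$ is convex and non-increasing, and $F\ge G$ on the box. If $F(p)$ is finite, $(F(p),p)$ is minimal in coordinate $z_0$.

**Lemma 4.** *Let $p$ be a point of the box.*

*(a) If $\alpha(Q)\le\varepsilon$ and $p-\varepsilon\mathbf 1\in X$, then $F(p)$ is finite. If moreover all $g_j=g$, then $F(p)\le G(p)+K\varepsilon$.*

*(b) If $F(p+te^i)<F(p)<\infty$ for some $t>0$, then $(F(p),p)$ is minimal in coordinate $p_i$.*

*(c) Let $g_j=g$, and suppose that $p$ remains in $X$ when $x_j$ is lowered by $2\varepsilon$. If $(z_0,p)\in U$ has free improvement at most $\varepsilon$ in coordinate $x_j$, then $z_0\le G(p)+16\varepsilon\lambda_j$.*

*Proof.* For (a), we have $F(p)\le G(p-\varepsilon\mathbf 1)+\varepsilon$. If all $g_j=g$, the partial derivatives of $G$ are at most $8$ in absolute value, which gives the bound.

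For (b), convexity of $F$ gives $F(p-t'e^i)>F(p)$ for every $t'>0$.

For (c), let $p'$ be the lowered point. Then $(z_0,p')\notin U$, so $z_0<G(p')\le G(p)+16\varepsilon\lambda_j$. ∎

The next lemma converts accuracy into a number of points. Let
$$D_j(t',t)=g_j(t')-g_j(t)-g_j'(t)(t'-t)\ge0 .$$

**Lemma 5.** *If $p$ is in the box and $F(p)\le G(p)+\delta$, then some $(G(p'),p')\in Y$ satisfies $\lambda_jD_j(x_j',x_j)\le\delta$ for all $j$. In particular, suppose that all $g_j=g$ and that, for one fixed $v$ if $v$ is present, $F\le G+\delta$ holds for all $x\in[1,2]^d$. Then*
$$|Y|\ge2^{-d}\prod_{j=1}^d\sqrt{\lambda_j/\delta}. \tag{7}$$

*Proof.* The affine function $(z_0,p')\mapsto z_0-G(p)-\nabla G(p)^\top(p'-p)$ has nonnegative coefficients. It is at most $\delta$ at $(F(p),p)\in\operatorname{conv}Y+\mathbb R^m_+$, and hence at some point of $Y$. Its value at that point is $\sum_j\lambda_jD_j(x'_j,x_j)$.

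For $g_j=g$, we have $D_j(t',t)=(t'-t)^2$. So $[1,2]^d$ is covered by $|Y|$ boxes with sides $2\sqrt{\delta/\lambda_j}$. Comparing volumes gives (7). ∎

### 5.2 Lower bound for $\gamma$

**Proposition 3.** *For every $m\ge2$ and sufficiently small $\varepsilon$, there is a convex problem in $[0,1]^m$ for which every convex inner approximation $Q$ generated by $Y$ with $\gamma(Q)\le\varepsilon$ satisfies*
$$|Y|=\Omega\big(\varepsilon^{-m(m-1)/4}\sqrt\Lambda\big).$$

*Proof.* Take $p=x$, $d=m-1$, $X=[\varepsilon,1]\times[0,4]^{d-1}$ and $\lambda_j=(K\varepsilon)^{j-1}$. Let $g_1(t)=-\ln(t)/\Lambda$ and $g_j=g$ for $j\ge2$. By Lemmas 1 and 4(a), $F$ is finite on $[2\varepsilon,1]\times[1,4]^{d-1}$.

We show by induction on $k$ that
$$F(x)\le G(x)+16\varepsilon\lambda_k\qquad\text{for }x\in[2\varepsilon,1]\times[1,2]^{k-1}\times\{4\}^{d-k}. \tag{8}$$
For $k=1$, the point $(F(x),x)$ is minimal in coordinate $z_0$, so $F(x)-G(x)\le\gamma(Q)\le\varepsilon$.

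For $k\ge2$, let $\hat x$ be obtained from $x$ by raising $x_k$ to $4$. Since $16\varepsilon\lambda_{k-1}\le\lambda_k$, the induction hypothesis gives
$$F(\hat x)\le G(\hat x)+\lambda_k\le G(x)-3\lambda_k<F(x).$$
By Lemma 4(b), $(F(x),x)$ is minimal in coordinate $x_k$. Its free improvement in that coordinate is therefore at most $\varepsilon$, and Lemma 4(c) proves (8).

Now apply the first part of Lemma 5 with $\delta=16\varepsilon\lambda_d$. For $u=\ln(t'/t)$, we have $D_1(t',t)=(e^u-1-u)/\Lambda$. The convex function $e^u-1-u$ is at least $u^2/3$ on $[-1,1]$, and $\Lambda\delta<1/3$. Hence $D_1\le\delta$ implies $|u|\le\sqrt{3\Lambda\delta}$.

In the coordinates $(\ln x_1,x_2,\dots,x_d)$, the region in (8) for $k=d$ has volume at least $\Lambda/2$. It is covered by $|Y|$ boxes with sides $2\sqrt{3\Lambda\delta}$ and $2\sqrt{\delta/\lambda_j}$ for $j\ge2$. Thus
$$|Y|=\Omega\Big(\sqrt\Lambda\prod_{j=1}^d\sqrt{\lambda_j/\delta}\Big)=\Omega\big(\sqrt\Lambda\,\varepsilon^{-d(d+1)/4}\big).\qquad∎$$

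### 5.3 A first lower bound for $\alpha$ and $\beta$

**Proposition 4.** *For every $m\ge2$ and sufficiently small $\varepsilon$, there is a convex problem in $[0,1]^m$ for which every convex inner approximation $Q$ generated by $Y$ with $\alpha(Q),\beta(Q)\le\varepsilon$ satisfies $|Y|=\Omega(\varepsilon^{-(m-3/2)})$.*

*Proof.* Take $p=x$, $d=m-1$, $X=[0,4]^d$, $\lambda_d=K\varepsilon$, and $\lambda_j=1$ for $j<d$. Let $x\in[1,2]^d$, and let $\hat x$ be obtained by raising any one coordinate $x_j$ to $4$. By Lemma 4(a), $F(x)$ is finite and
$$F(\hat x)\le G(x)-4\lambda_j+K\varepsilon<F(x).$$
Lemma 4(b) shows that $(F(x),x)$ is minimal in every coordinate, so it is non-dominated in $Q$. Lemma 4(c), applied to $x_d$, gives $F(x)\le G(x)+16K\varepsilon^2$. The result follows from (7). ∎

### 5.4 A quadratic exponent for $\alpha$ and $\beta$

The proof of Proposition 3 does not apply to $\beta$. An approximation can keep $x_3,\dots,x_d$ near zero at all its non-dominated points, because these coordinates have little effect on $G$.

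We prevent this with two additional objectives $v_1,v_2$. Linear constraints force $x_j$ to be large at certain positions $v$, while allowing it to be small at a weighted average of these positions. Convexity of $Q$ transfers the accuracy at the forced positions to the average. This produces non-dominated points at which $x_j$ is large although no constraint requires it. The bound on $\beta$ then demands a higher accuracy there. We repeat this step along a tree.

Let $m\ge6$, $d=m-3$ and $\lambda_j=(K\varepsilon)^{j-1}$. For small $\varepsilon$,
$$16\sum_{j>i}\lambda_j\le\lambda_i/4\qquad\text{for all }i. \tag{9}$$

A *node of level $k$*, for $2\le k\le d$, is a sequence $\sigma=(\sigma_{k+1},\dots,\sigma_d)$ with entries in $\{-2,-1,1,2\}$. The root is the empty sequence and has level $d$. A node $\pi$ of level $k+1\ge3$ has the four children $(t,\pi)$ of level $k$. A node other than the root is *marked* if its first entry is $-1$ or $2$.

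For a node $\sigma$ of level $k$, define
$$a_\sigma=-10^{d+1}+\sum_{j>k}\sigma_j10^j,\qquad H_k=2\sum_{j=3}^k100^j,\qquad v^\sigma=(a_\sigma,\ a_\sigma^2+H_k).$$
Then $-2\cdot10^{d+1}<a_\sigma<0$. A direct calculation shows that the position of a parent is an average of those of its marked children, and also of those of its unmarked children:
$$v^\pi=\tfrac23v^{(-1,\pi)}+\tfrac13v^{(2,\pi)}=\tfrac23v^{(1,\pi)}+\tfrac13v^{(-2,\pi)}. \tag{10}$$

Let $M=10^{2d+3}$. The polytope $X$ consists of all $(v,x)\in[-M,M]^2\times[0,4]^d$ that satisfy, for $3\le j\le d$ and every marked node $\tau$ of level $j-1$,
$$x_j\ge q_\tau(v):=3-10\cdot100^{-j}\,(v_2-2a_\tau v_1+a_\tau^2). \tag{11}$$
Since $a_\tau<0$, each $q_\tau$ is decreasing in $v_1$ and $v_2$. So $X$ has the form required in Section 5.1.

**Lemma 6.** *Let $\tau$ be a marked node and $\sigma$ any node. Then $q_\tau(v^\sigma)\le3$, and $q_\tau(v^\sigma)\le0$ unless $\sigma$ is $\tau$ or a descendant of $\tau$. Furthermore, $q_\tau(v^\tau)\ge11/4$.*

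*Proof.* If $\tau$ has level $j-1$ and $\sigma$ has level $k$, then
$$q_\tau(v^\sigma)=3-10\cdot100^{-j}\big(H_k+(a_\sigma-a_\tau)^2\big)\le3 .$$
If $k\ge j$, then $H_k\ge2\cdot100^j$, so the value is negative.

Suppose that $k<j$ and $(\sigma_j,\dots,\sigma_d)\ne\tau$. Let $l\ge j$ be the largest index at which these sequences differ. Then
$$|a_\sigma-a_\tau|\ge10^l-4\sum_{0\le i<l}10^i\ge\tfrac59\,10^j,$$
so the value is at most $3-250/81<0$.

Lastly, $H_{j-1}\le\frac2{99}100^j$ gives $q_\tau(v^\tau)\ge3-20/99\ge11/4$. ∎

**Proposition 5.** *For every $m\ge6$ and sufficiently small $\varepsilon$, there is a convex problem in $[0,1]^m$ for which every convex inner approximation $Q$ generated by $Y$ with $\alpha(Q),\beta(Q)\le\varepsilon$ satisfies*
$$|Y|=\Omega\big(\varepsilon^{-(m-2)(m-3)/4}\big).$$
*The problem has one convex quadratic objective, $m-1$ linear objectives and linear constraints.*

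*Proof.* We use the problem defined above. For a node $\sigma$ of level $k$, let $T^\sigma=(T_{k+1},\dots,T_d)$, where $T_j=4$ if $\sigma_j\in\{-1,2\}$ and $T_j=1$ otherwise.

By Lemma 6, every point $p=(v^\sigma,x_1,\dots,x_k,T^\sigma)$ with $x_1,\dots,x_k\in[1,4]$ satisfies all constraints (11) with slack at least $1$. The coefficients in (11) depend only on $m$, so $p-\varepsilon\mathbf 1\in X$ for small $\varepsilon$. The same holds after raising $v_1$ or $v_2$ by $1$. At all these points, Lemma 4(a) gives
$$F\le G+K\varepsilon=G+\lambda_2. \tag{12}$$

Write $G_i(v,x)=-v_1-v_2+\sum_{j\le i}\lambda_jg(x_j)$. For $1\le i\le k$, let $E(\sigma,i)$ be the statement that, for all $x_1,\dots,x_{i-1}\in[1,2]$,
$$F(v^\sigma,x_1,\dots,x_{i-1},4,\underbrace{1,\dots,1}_{k-i},T^\sigma)\le G_{i-1}(v^\sigma,x)+3\lambda_i .$$
By (9) and (12), this holds for $i=1,2$ at every node. In particular, all these statements hold at level 2. We prove them at all levels by induction.

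*Step 1: a non-dominated point.* Assume that $\sigma$ has level $k$ and that $E(\sigma,i)$ holds for all $i\le k$. Let $p=(v^\sigma,x,T^\sigma)$ with $x\in[1,2]^k$. The value $F(p)$ is finite by (12).

Let $\hat p$ be obtained by raising $x_i$ to $4$, where $i\le k$. Since $F$ is non-increasing, $E(\sigma,i)$ gives
$$F(\hat p)\le G_{i-1}(v^\sigma,x)+3\lambda_i<G(p)\le F(p).$$
Raising $v_1$ or $v_2$ by $1$ lowers $G$ by $1$, and hence also strictly lowers $F$, by (12). By Lemma 4(b), the point $(F(p),p)$ is minimal in the coordinates $z_0,v_1,v_2,x_1,\dots,x_k$.

By compactness, there is a non-dominated point $z'$ of $Q$ with $z'\le(F(p),p)$. It cannot be smaller in any of the coordinates just listed, because $Q+\mathbb R^m_+=Q$. Hence
$$z'=(F(p),v^\sigma,x,x'_{k+1},\dots,x'_d),$$
where $(v^\sigma,x,x'_{k+1},\dots,x'_d)\in X$.

*Step 2: higher accuracy.* The only constraints in (11) that involve $x_k$ belong to nodes of level $k-1$. By Lemma 6, their right-hand sides at $v^\sigma$ are nonpositive. We can therefore lower $x_k$ by $2\varepsilon$ without leaving $X$. As $\beta(Q)\le\varepsilon$, Lemma 4(c) applies to $z'$ and gives
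$$F(p)\le G_k(v^\sigma,x)+16\varepsilon\lambda_k+\sum_{j>k}\lambda_jg(x'_j). \tag{13}$$

If $\sigma$ is marked, then $x'_{k+1}\ge q_\sigma(v^\sigma)\ge11/4$, so $g(x'_{k+1})\le25/16$. Using (9) and $16\varepsilon\lambda_k\le\lambda_{k+1}$, we obtain
$$F(v^\sigma,x,T^\sigma)\le G_k(v^\sigma,x)+\big(1+\tfrac{25}{16}+\tfrac14\big)\lambda_{k+1}\le G_k(v^\sigma,x)+3\lambda_{k+1}. \tag{14}$$

*Step 3: passing to the parent.* Let $\pi$ have level $k+1$, and assume the statements for its children.

Both marked children $\sigma$ have $T^\sigma=(4,T^\pi)$. Average their inequalities (14) with the weights in (10). Since $F$ is convex and $G_k$ is affine in $v$, this proves $E(\pi,k+1)$.

Both unmarked children have $T^\sigma=(1,T^\pi)$. Averaging their statements $E(\sigma,i)$ in the same way proves $E(\pi,i)$ for every $i\le k$. This completes the induction.

*Step 4: counting.* At the root, the sum in (13) is empty. So $F\le G+16\varepsilon\lambda_d$ holds at the position of the root for all $x\in[1,2]^d$. By (7),
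$$|Y|=\Omega\Big(\prod_{j=1}^d\varepsilon^{-(d-j+1)/2}\Big)=\Omega\big(\varepsilon^{-d(d+1)/4}\big).$$
Substituting $d=m-3$ proves the proposition. ∎

## 6 Comparison of the exponents

For $2\le m\le5$, we have $\kappa_m=m-3/2$. Propositions 4 and 5 thus give the lower bound $\Omega(\varepsilon^{-\kappa_m})$ for every $m\ge2$.

We can compare this with a list of points without interpolation, using the grid argument of Papadimitriou and Yannakakis (2000). Divide the first $m-1$ coordinates into cubes of side $\varepsilon$. Above each cube, choose a point of $Z$ with the smallest last coordinate, if there is one. Replace it by a Pareto optimal point that is at least as good. The resulting $O(\varepsilon^{-(m-1)})$ points $\varepsilon$-dominate $Z$ and admit no free improvement at all.

Table 1 lists the exponents of $1/\varepsilon$.

| $m$ | 2 | 3 | 4 | 5 | 8 | 12 | 20 |
|---|---|---|---|---|---|---|---|
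| Convex approximation, $\alpha$ only | 0.5 | 1 | 1.5 | 2 | 3.5 | 5.5 | 9.5 |
| List of Pareto optimal points, upper bound | 1 | 2 | 3 | 4 | 7 | 11 | 19 |
| Convex approximation, $\alpha$ and $\beta$, lower bound | 0.5 | 1.5 | 2.5 | 3.5 | 7.5 | 22.5 | 76.5 |
| Convex approximation, $\gamma$, exact | 0.5 | 1.5 | 3 | 5 | 14 | 33 | 95 |

*Table 1: Worst-case exponents. The last row is also an upper bound for $\alpha$ and $\beta$ together.*

For $\alpha$ alone, convex interpolation halves the exponent of the list. When free improvements must also be excluded, this advantage is reversed for $m\ge8$. On the problems of Proposition 5 with small $\varepsilon$, the convex hull of the list generates no convex inner approximation with $\alpha,\beta\le\varepsilon$, whichever part of it is discarded.

## 7 Conclusions and future research

For convex problems in the unit cube, large free improvements can always be excluded from a convex inner approximation by refining and trimming it. The worst-case number of optimizations has exponent $3/2$ for three objectives and $m^2/4+O(m)$ for $m$ objectives. For the stronger measure $\gamma$, it is exactly of order $\varepsilon^{-m(m-1)/4}\sqrt{\ln(1/\varepsilon)}$. These bounds support the approach of Bokrantz and Miettinen (2015): one optimization after the selection can replace a precomputation that is very expensive in the worst case.

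Two questions remain open. The first is the exact exponent for $\alpha$ and $\beta$ when $m\ge4$. For $m=4$, it lies between $5/2$ and $3$. The second is whether the bound of Proposition 2 can also be attained by the number of vertices of the final approximation.
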